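# Stably Irregular Optimal Strategies for Control-Affine Bilevel Dynamic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how irregular the leader's optimal control can be in a bilevel dynamic problem with smooth data. The dynamics are affine in a bounded scalar control of the leader and a box-constrained control of the follower, and both costs are terminal. In sufficiently high dimension we construct a nonempty $C^2$-open set of such problems in which optimal strategies exist and every optimal control of the leader has dense jumps and is nowhere differentiable on two fixed intervals. These intervals can be chosen to fill almost the whole horizon. The open set contains polynomial problems, all its members are partially calm, and for none of them can the closure be removed from Ye's necessary condition. We also construct, with no claim of stability, one polynomial zero-sum problem in which each measurable control is the leader's unique optimal control for a suitable initial state.

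**Key words.** bilevel dynamic problems, regularity of optimal controls, structural stability, partial calmness, functional equations

**AMS subject classifications.** 49N60, 49K15, 91A65

## 1. Introduction

Suppose that a leader and a follower act on the system

$$\dot x=X_0(x)+uX_1(x)+\sum_{i=0}^N v_iZ_i(x)\quad\text{a.e. on }[0,1],\qquad x(0)=x_0\in R^d. \tag{1}$$

The leader announces a control $u(t)\in[-1,1]$. The follower then solves

$$P_2(u)\qquad \min\ J_2(u,v)=g(x(1))\quad\text{over } v(t)\in[0,1]^{N+1}.$$

We write $V(u)$ for the value of this problem and call its solutions *replies* to $u$. Ties are resolved in favor of the leader, whose problem is

$$P_1\qquad \min\ J_1(u,v)=f(x(1))\quad\text{over all $u$ and all replies $v$ to $u$.}$$

A solution of $P_1$ is an *optimal strategy*, and its cost is denoted by $J^*$.

Ye [15] obtained necessary conditions for a class of problems that includes $P_1$. She assumes *partial calmness*, which means that for some $\mu\ge0$,

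$$J_1(u,v)+\mu\,(J_2(u,v)-V(u))\ge J^*\qquad\text{for all controls }u,v. \tag{2}$$

For (1) with linearly independent $Z_i$, the condition on $u$ in [15, Theorem 3.3] says that an optimal strategy satisfies

$$0\in\nabla_u(J_1+\mu J_2)(u,v)-\mu\,\mathrm{clco}\{\nabla_uJ_2(u,v'):v'\text{ is a reply to }u\}+\mathcal N(u). \tag{3}$$

Here clco is the closed convex hull in $L^2$, and $\mathcal N(u)$ is the normal cone to the leader's set of controls. If the leader chooses a vector in $R^n$, as in [14], Carathéodory's theorem reduces such a hull to $n+1$ replies (see also Mirrlees [12]). In (3), infinitely many replies may contribute, so $u$ need not be governed by finitely many differential equations. Does any of the regularity of ordinary optimal controls survive?

Much is known for a single player with a scalar control entering affinely. Sussmann [13] proved that, for analytic systems, every reachable state can be reached by a control that is analytic on an open dense set of times. He also showed that any measurable control is time-optimal for a suitably constructed $C^\infty$ system. Such examples are exceptional: Boarotto and Sigalotti [4] proved that, for an open dense set of smooth systems, time-optimal controls are smooth outside a countable set. The known stable singularities include chattering (Kupka [10]) and, with a two-dimensional control, chaotic sequences of switchings (Zelikin, Lokutsievskiy, and Hildebrand [16]). For static bilevel programs, Bolte, Le, Pauwels, and Vaiter [6] showed that specially constructed smooth data give very irregular value functions, whereas polynomial data give semialgebraic ones. We know of no earlier open set of smooth finite-horizon ODE control problems whose optimal controls are nowhere differentiable on an interval.

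We show that neither generic nor analytic regularity extends to $P_1$. In sufficiently high dimension, Theorem 3.1 gives an open set of problems of the form (1) in which every optimal $u$ has dense jumps and is nowhere differentiable on two intervals. Their total length is any prescribed number less than one. Theorem 4.1 shows that, if stability is not required, a single polynomial problem produces every measurable control as its initial state varies.

The mechanism behind the first result is as follows. The leader must deter a one-parameter family of deviations, and optimality forces her to leave the follower indifferent along whole intervals of this family. Each deviation switches at several times, so indifference relates the values of $u$ at those times:

$$u(t)=\Phi\bigl(t,u(\tau_1(t)),\dots,u(\tau_N(t))\bigr).$$

When two switching times cross, a Lie bracket creates a jump of $u$. The equation then copies this jump to a dense set. All the copies have the same sign, so they cannot cancel.

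Several ingredients are borrowed. Prescribing an optimal response map by a quadratic penalty goes back to Boldrin and Montrucchio [5]; for loss of smoothness in such infinite-horizon models, see Araujo [3]. The equation above is a nonlinear relative of the two-scale equations in [9]. Overlapping expanding branches are used for stability as in the blenders of Bonatti and Díaz [7]. Storing a function in one real parameter through rapid oscillations, as in section 4, is in the spirit of Boshernitzan [8].

We use the following assumptions.

**(H1)** The vector fields $X_0,X_1,Z_0,\dots,Z_N$ and the costs $f,g$ are $C^2$ on a closed ball $B\subset R^d$.

**(H2)** All trajectories of (1) remain in the interior of $B$.

The *data* $D=(X_0,X_1,Z_0,\dots,Z_N,f,g,x_0)$ carry the $C^2(B)$ topology, with the Euclidean topology for $x_0$. Condition (H2) is open, and polynomial data are dense. After a cutoff away from the trajectories, the hypotheses (A1)–(A8) of [15] hold. The sets of controls are weakly compact in $L^2$, and weak convergence of controls implies uniform convergence of trajectories. In particular, replies always exist.

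Section 2 computes derivatives with respect to switching times. Section 3 constructs the open set, and section 4 constructs the universal polynomial problem.

## 2. Dependence on the switching times

We first recall the standard variation formulas (see [1]). Fix controls $(u,v)$ with trajectory $x(\cdot)$. Let $\Psi_t(\xi)$ be the follower's cost when these controls are applied from the state $\xi$ at time $t$. For a vector field $Z$, put

$$Z\Psi_t=\nabla\Psi_t\cdot Z,\qquad \langle Z\rangle(t)=(Z\Psi_t)(x(t)).$$

With $[X,Z]=DZ\,X-DX\,Z$, the adjoint equation gives

$$\frac{d}{dt}\langle Z\rangle=\Bigl\langle\Bigl[X_0+uX_1+\sum_jv_jZ_j,\ Z\Bigr]\Bigr\rangle . \tag{4}$$

The gradients of $J_2$ in $u$ and $v_i$ are $\zeta=\langle X_1\rangle$ and $\sigma_i=\langle Z_i\rangle$.

A variation $\delta v$ changes $\sigma_i(t)$, to first order, by $\sum_j\int_0^1Q_{ij}(t,t')\,\delta v_j(t')\,dt'$. If $M(t,t')$ is the transition matrix of the linearized system, then

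$$Q_{ij}(t,t')=Q_{ji}(t',t)=\nabla(Z_i\Psi_t)(x(t))\cdot M(t,t')Z_j(x(t'))\qquad(t'<t). \tag{5}$$

The last expression is continuous in $(t,t',v)$ for $t'\le t$ and $v\in L^1$. In particular, $Q_{ii}$ is continuous across the diagonal.

For $s\in[0,1]^{N+1}$, let $v^s$ be the control with components $v^s_i=1_{[0,s_i]}$. Along $(u,v^s)$, set

$$h(u,s)=J_2(u,v^s),\qquad \zeta^s=\langle X_1\rangle,\qquad b_i(s)=\langle[X_1,Z_i]\rangle(s_i).$$

The symbols $\nabla h$ and $\partial_ih$ refer to $s$. The next result adapts the familiar second variation in switching times (cf. [2]) to the presence of a measurable $u$.

**PROPOSITION 2.1.** *Assume* (H1)–(H2) *and fix $u$.*

(i) *The gradient $\nabla h$ is Lipschitz. If the coordinates of $s$ are distinct Lebesgue points of $u$ in $(0,1)$, then $\nabla h$ is differentiable at $s$, with derivative*

$$A(s)+\mathrm{diag}\bigl(b_i(s)u(s_i)\bigr),$$

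*where*

$$A_{ij}(s)=Q_{ij}(s_i,s_j)+\delta_{ij}\Bigl\langle\Bigl[X_0+\sum_{k:\,s_k>s_i}Z_k,\ Z_i\Bigr]\Bigr\rangle(s_i).$$

(ii) *The $b_i$ are continuous. On each region where the coordinates have a fixed strict order, $A$ is continuous up to the boundary. On passing from $s_1<s_2$ to $s_1>s_2$ at a point with no other coincidences, the form $\xi^\top A\xi$ increases by*

$$\langle[Z_1,Z_2]\rangle(s_1)\,(\xi_1-\xi_2)^2.$$

(iii) *There is a bounded function $\omega^s$ such that, for all $\eta\in C^{1,1}$ with compact support in $(0,1)$,*

$$\int_0^1\zeta^s\ddot\eta\,dt=\int_0^1\omega^s\eta\,dt+\sum_ib_i(s)\eta(s_i).$$

(iv) *If the data converge to $D^\circ$, then $J_1,J_2,\zeta,\sigma_i,\dot\sigma_i,A,b_i,\omega^s$ converge uniformly in all their arguments, including the controls. If $h^\circ$ corresponds to $D^\circ$, the supremum norm and the Lipschitz constant of $\nabla(h-h^\circ)$ tend to zero uniformly in $u$.*

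*Proof.* Write $\sigma_i^s$ for $\sigma_i$ along $(u,v^s)$. Then $\partial_ih(u,s)=\sigma_i^s(s_i)$, and therefore

$$\partial_ih(u,s')-\partial_ih(u,s)=\sum_j\int_{s_j}^{s_j'}\bar Q_{ij}(s_i',t)\,dt+\int_{s_i}^{s_i'}\dot\sigma_i^s(t)\,dt. \tag{6}$$

Here $\bar Q$ is the average of $Q$ over the segment from $v^s$ to $v^{s'}$. Assertion (i) follows from (4)–(6) and $[Z_i,Z_i]=0$.

The continuity statements in (ii) follow from the formulas. At the crossing, put $k=\langle[Z_1,Z_2]\rangle(s_1)$. The entry $A_{12}$ changes from $Z_1Z_2\Psi$ to $Z_2Z_1\Psi$, so it decreases by $k$. The entry $A_{11}$ loses the term $\langle[Z_2,Z_1]\rangle=-k$, and $A_{22}$ gains the term $k$. Apart from $A_{21}=A_{12}$, no other entry jumps.

For (iii), formula (4) gives

$$\dot\zeta^s=\langle[X_0,X_1]\rangle+\sum_iv_i^s\langle[Z_i,X_1]\rangle .$$

The switching of $v_i^s$ contributes the jump $b_i(s)$ at $s_i$. Between switchings, $\dot\zeta^s$ has a bounded derivative $\omega^s$, again given by (4). Integrate by parts twice.

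All these expressions involve at most two derivatives of the data. Gronwall's inequality for (1) and its first two variational equations gives their uniform convergence, and that of $Q$. Together with (6), this proves (iv). □

## 3. An open set of problems with irregular optimal strategies

**THEOREM 3.1.** *Let $0<\alpha<1$ and $0<r<1/4$, and put*

$$I=[\tfrac14-r,\tfrac14+r]\cup[\tfrac34-r,\tfrac34+r].$$

*There are integers $N$ and $d=N+6$, a ball $B$, and a nonempty open set $\mathcal O$ of data satisfying* (H1)–(H2) *such that every problem in $\mathcal O$ has an optimal strategy and is partially calm. Every optimal strategy $(u,v)$ of such a problem has the following properties.*

(a) *After modification on a null set, $u$ has one-sided limits throughout a neighborhood of $I$. There is $c>0$ such that, for every $t\in I$ and $0<\delta\le1$, some $t'$ satisfies*

$$|t'-t|\le\delta,\qquad u(t'+)-u(t'-)\ge c\,\delta^\alpha .$$

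(b) *No function equal to $u$ almost everywhere is differentiable at any point of $I$. No such function is continuous, or of bounded variation, on a nondegenerate subinterval of $I$.*

(c) *The follower has a continuum of replies to $u$. For every $\mu\ge0$, condition* (3) *fails if* clco *is replaced by the convex hull.*

Since $\mathcal O$ is open, it contains polynomial data. We prepare the proof by choosing the maps that the follower's switching times will track. Put $\varepsilon=(1/4-r)/6$, $r_k=r+k\varepsilon$, and

$$E_k=[\tfrac14-r_k,\tfrac14+r_k]\cup[\tfrac34-r_k,\tfrac34+r_k],\qquad k=0,\dots,5 .$$

**LEMMA 3.2.** *There are numbers $\beta>2$ and $\lambda>0$ and a smooth map $\theta=(\theta_1,\dots,\theta_N):R\to(0,1)^N$ with the following properties.*

(i) *On $E_5$ we have $\theta_i'>0$ and $\theta_1'>\theta_2'$. Also $\theta_i(E_5)\subset\mathrm{int}\,E_4$.*

(ii) *For $t\in E_5$, the numbers $t,\theta_1(t),\dots,\theta_N(t)$ are distinct, except that $\theta_1=\theta_2$ at $1/4$ and $3/4$.*

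(iii) *$N\lambda<1$, $\ \lambda|\theta'|^2\le1/2$ on $E_5$, and $\lambda\beta^2/2\ge(\beta/2)^{-\alpha}$.*

(iv) *For each $t\in I$ there are an index $i$ and an interval $L$, with $t\in L\subset E_1$, on which $\theta_i'=\beta$. The set $\theta_i(L)$ is a component of $E_2$, and $\theta_i(t)$ is within $r/2$ of its midpoint.*

*Proof.* Choose a smooth $\vartheta:R\to(-r_3,r_3)$ that is the identity on $[-r_2,r_2]$ and has a positive, rapidly decreasing derivative. Let $\beta$ be a large integer and $N=2\beta+3$. For $p\in\{1/4,3/4\}$ and $|x|\le r_5$, set

$$\theta_i(p+x)=1-p+r_3+\varepsilon/2+\varepsilon x/i\qquad(i=1,2).$$

Let the remaining components be

$$1-p+\vartheta(\beta x-kr),\qquad k=-\beta,\dots,\beta.$$

Extend all components smoothly with values in $(0,1)$. Then (i) and (ii) hold.

On $E_5$ we have $|\theta'|^2\le C\beta^2$, where $C=1+\sup_x\sum_{k\in\mathbb Z}\vartheta'(x-kr)^2$ does not depend on $\beta$. With $\lambda=1/(2C\beta^2)$, assertion (iii) holds for large $\beta$.

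Given $t=p+x\in I$, choose $|k|\le\beta$ with $|\beta x-kr|\le r/2$, and let $L=\{p+x':|\beta x'-kr|\le r_2\}$. This gives (iv) once $r_2/\beta\le\varepsilon$. □

Fix $\gamma>0$ so small that $t\in E_5$ and $|\xi-\theta'(t)|\le\gamma$ imply

$$\xi_i\ge\tfrac34\theta_i'(t)\ \ (1\le i\le N),\qquad \xi_1-\xi_2\ge\gamma,\qquad \lambda|\xi|^2\le\tfrac23 . \tag{7}$$

**The reference problem.** Write $s=(s_0,\hat s)$ with $\hat s\in R^N$. Let $\chi:R^{N+1}\to[0,1]$ be smooth, equal to $0$ near the origin, and equal to $1$ near the curve $\Gamma=\{(t,\theta(t)):0\le t\le1\}$. Put

$$P(s)=K\Bigl(\tfrac12\chi(s)\,|\hat s-\theta(s_0)|^2+(1-\chi(s))\sum_{i=0}^Ns_i\Bigr).$$

On the unit cube, $P$ is nonnegative and vanishes exactly on $\{0\}\cup\Gamma$. For large $K$, the part of the cube where $P\le4$ is therefore the union of

$$\Sigma_0=\Bigl\{s\ge0:K\sum_is_i\le4\Bigr\},\qquad \Sigma_1=\{s:0\le s_0\le1,\ K|\hat s-\theta(s_0)|^2\le8\},$$

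with $\chi=0$ near $\Sigma_0$, $\chi=1$ near $\Sigma_1$, and $\Sigma_1\subset[0,1]\times(0,1)^N$. Fix such a $K\ge5$ that also satisfies

$$2\bigl(1+\max_{[0,1]}|\theta'|\bigr)\le\gamma(K-2). \tag{8}$$

Set $c_0=-1$, $c_1=\dots=c_N=\lambda$, and $w=1-N\lambda>0$. The reference data $D^\circ$ have zero initial state and are given by

$$\dot\ell=1,\quad \dot y=u,\quad \dot Y=y,\quad \dot S=Y,\quad \dot z_i=v_i,\quad \dot q=\sum_{i=0}^Nv_i\bigl(2(\ell-z_i)+c_iy\bigr),$$

$$f=\chi(z)-S,\qquad g=q+w\chi(z)S+P(z).$$

Take $B$ large enough for (H2). Direct integration gives

$$h^\circ(u,s)=-Y(s_0)+\lambda\sum_{i=1}^NY(s_i)+w\chi(s)\int_0^1Y\,dt+P(s). \tag{9}$$

Since $|Y|\le1/2$, we have $|h^\circ-P|\le1$. For these data $b_i=c_i$ and

$$\sigma_i(t)=2(t-z_i(1))+c_iy(t)+wS(1)\,\partial_i\chi(z(1))+\partial_iP(z(1)). \tag{10}$$

Moreover, (9) shows that $A(s)=\nabla^2P(s)$ and $\omega^s=w$ for $s\in\Sigma_1$, while $\omega^0=0$.

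*Proof of Theorem 3.1.* We consider data $D$ near $D^\circ$. For all such data, $y$ and $Y$ will denote the first and second primitives of $u$ that vanish at $0$. The symbol $o(1)$ denotes a quantity tending to zero as $D\to D^\circ$, uniformly over the controls and times under consideration. Define

$$\Delta(u)=\min_{s\in\Sigma_1}h(u,s)-h(u,0).$$

In Steps 1–4 we assume that $D$ is sufficiently close to $D^\circ$ and that

$$\Delta(0)>0,\qquad \langle[Z_1,Z_2]\rangle>0\ \text{ along all trajectories.} \tag{11}$$

Step 5 provides an open set of such data.

*Step 1. Reduction of the leader's problem.* By (10) and Proposition 2.1(iv), $\dot\sigma_i\ge1/2$. A reply has $v_i=1$ where $\sigma_i<0$ and $v_i=0$ where $\sigma_i>0$, so it is of the form $v^s$.

If $\|v\|_1:=\sum_i\int v_i\le4/K$, then (10) also gives $\sigma_i\ge K-3-o(1)\ge1$. Integrating along the segment from $0$ to $v$, we obtain

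$$J_2(u,v)\ge J_2(u,0)+\|v\|_1\qquad\text{if }\|v\|_1\le4/K. \tag{12}$$

Outside $\Sigma_0\cup\Sigma_1$ we have $h\ge3-o(1)$, whereas $h(u,0)=o(1)$. Hence every reply is either $0$ or $v^s$ with $s\in\Sigma_1$. The control $0$ is a reply exactly when $\Delta(u)\ge0$.

For $s\in\Sigma_1$, the leader's costs satisfy

$$J_1(u,0)\le\tfrac16+o(1),\qquad J_1(u,v^s)\ge\tfrac56-o(1).$$

Since $\Delta(0)>0$, the optimal strategies are exactly the pairs $(u,0)$ in which $u$ solves

$$\min\ J_1(u,0)\quad\text{subject to}\quad\Delta(u)\ge0. \tag{13}$$

This problem has a solution by weak compactness.

Let $u$ be feasible for (13). Evaluate (9) at $s=(t,\theta(t))$, where $t$ maximizes $Y$. This yields

$$0\le\Delta(u)\le-w\Bigl(\max Y-\int_0^1Y\,dt\Bigr)+o(1).$$

The possible functions $Y$ form a compact subset of $C^1[0,1]$. Among them, only $Y=0$ has its maximum equal to its mean. Consequently,

$$\|y\|_\infty=o(1). \tag{14}$$

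*Step 2. The cost of a deviation.* Fix a solution $u$ of (13). For $t\in[0,1]$, put

$$m(t)=\min\{h(u,s):s\in\Sigma_1,\ s_0=t\}-h(u,0)\ \ge0.$$

On $\Sigma_1$ we have

$$\nabla_{\hat s}h=K(\hat s-\theta(s_0))+R(s),\qquad R_i(s)=\lambda y(s_i)+\partial_i(h-h^\circ)(u,s).$$

By (14) and Proposition 2.1(iv), $R$ is $2$-Lipschitz and $R=o(1)$. Thus $h$ is strongly convex on each slice $s_0=t$. It is at most $1+o(1)$ at the center of the slice and at least $3-o(1)$ on its boundary. The minimizer $(t,\tau(t))$ is therefore unique and interior to the slice, and

$$K(\tau(t)-\theta(t))=-R(t,\tau(t)).$$

Subtracting this identity at two times and using (8), we find

$$\|\tau-\theta\|_\infty=o(1),\qquad \mathrm{Lip}(\tau-\theta)\le\gamma. \tag{15}$$

It follows that $m\in C^{1,1}$ and

$$\nabla h(u,(t,\tau(t)))=(m'(t),0). \tag{16}$$

By (7), (15), and Lemma 3.2, each $\tau_i$ is increasing and bi-Lipschitz on each component of $E_5$, and $\tau_i(E_5)\subset\mathrm{int}\,E_4$. On $E_5$, the coordinates of $(t,\tau(t))$ are distinct except at two points

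$$t_1=\tfrac14+o(1),\qquad t_2=\tfrac34+o(1).$$

At these points $\tau_1-\tau_2$ changes from negative to positive, and no other coordinates coincide.

Evaluate $A$ and $b_i$ at $(t,\tau(t))$. For $t\in E_5\setminus\{t_1,t_2\}$ and $\rho\in[-1,1]^N$, define

$$\Phi(t,\rho)=\frac1{|b_0|}\min_{\xi\in R^N}\Bigl\{(1,\xi)^\top A\,(1,\xi)+\sum_{i=1}^Nb_i\rho_i\xi_i^2\Bigr\}.$$

Up to $o(1)$ in its coefficients, the expression in braces is

$$K|\xi-\theta'(t)|^2+\lambda\sum_i\rho_i\xi_i^2 .$$

It is thus strongly convex, and its minimizer has components $\xi_i=K\theta_i'(t)/(K+\lambda\rho_i)+o(1)$. By (8), this minimizer satisfies (7). We have $\partial_{\rho_i}\Phi=b_i\xi_i^2/|b_0|$ and $\Phi(t,0)=o(1)$, so

$$\partial_{\rho_i}\Phi\ge\tfrac12\lambda\theta_i'(t)^2>0,\qquad \sum_i\partial_{\rho_i}\Phi\le\tfrac34,\qquad |\Phi|\le\tfrac45 . \tag{17}$$

The function $\Phi$ is continuous except at $t_1,t_2$, where it has one-sided limits uniformly in $\rho$. Insert the minimizer for the right limit into the form for the left limit. Proposition 2.1(ii), (7), and (11) then give

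$$\Phi(t_k+,\rho)>\Phi(t_k-,\rho)\qquad(k=1,2). \tag{18}$$

Because the $\tau_i$ are bi-Lipschitz, for almost every $t\in E_5$ all coordinates of $(t,\tau(t))$ are Lebesgue points of $u$. Differentiating (16) gives $H(1,\tau')=(m'',0)$, where $H$ is the matrix in Proposition 2.1(i). Thus $\tau'$ minimizes $(1,\xi)^\top H(1,\xi)$, and the minimum is $m''$. Since $b_0<0$,

$$m''(t)=|b_0|\,\bigl(\Phi(t,u(\tau_1(t)),\dots,u(\tau_N(t)))-u(t)\bigr)\quad\text{a.e. on }E_5. \tag{19}$$

*Step 3. The follower is indifferent throughout $E_4$.* Let $\zeta^f=\nabla_uJ_1(u,0)$. Let $\eta\in C^{1,1}$ be nonnegative, with compact support in $(0,1)$. Apply Proposition 2.1(iii)–(iv) to both costs. Since $b_i>0$ for $i\ge1$, every $s\in\Sigma_1$ with $\eta(s_0)=0$ satisfies the first of the inequalities

$$\int(\zeta^s-\zeta^0)\ddot\eta\ \ge\ \frac w2\int\eta,\qquad\qquad \int\zeta^f\ddot\eta\ \le\ -\frac12\int\eta , \tag{20}$$

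and the second holds for every such $\eta$.

Let $(t_-,t_+)$ be a component of $\{t\in(0,1):m(t)>0\}$. We claim that it cannot contain three compact sets $G_1<G_2<G_3$ of positive measure such that $u$ is bounded away from $1$ on $G_1\cup G_3$ and away from $-1$ on $G_2$.

Suppose that it does. Define $\eta$, with zero initial values, by

$$\ddot\eta=\nu\frac{1_{G_1}}{|G_1|}-\frac{1_{G_2}}{|G_2|}+(1-\nu)\frac{1_{G_3}}{|G_3|},$$

where $\nu\in(0,1)$ is chosen so that $\int t\ddot\eta\,dt=0$. Then $\eta$ has compact support in $(t_-,t_+)$. It is concave on $[\min G_2,\max G_2]$ and convex on either side of this interval. Hence $\eta\ge0$, and $\eta\ne0$.

For small $\epsilon>0$, the control $u+\epsilon\ddot\eta$ takes values in $[-1,1]$. Every $s\in\Sigma_1$ with $h(u,s)=h(u,0)$ has $m(s_0)=0$, hence $\eta(s_0)=0$. By (20), all active constraints increase to first order. Compactness of $\Sigma_1$ and continuity of the derivatives show that $u+\epsilon\ddot\eta$ is feasible for (13). By (20) it also has a smaller cost. This contradiction proves the claim.

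Let $t_-'\le t_+'$ be the essential infimum and supremum of $\{t\in(t_-,t_+):u(t)<1\}$. If this set is null, take both equal to $t_+$. By the claim, almost everywhere,

$$u=1\ \text{on }(t_-,t_-'),\qquad u=-1\ \text{on }(t_-',t_+'),\qquad u=1\ \text{on }(t_+',t_+).$$

Consequently $t_+-t_-\le6\|y\|_\infty=o(1)$.

Suppose that this component meets $E_4$. Its closure then lies in $\mathrm{int}\,E_5$, so $m=m'=0$ at both endpoints. By (17) and (19), $m''<0$ where $u=1$ and $m''>0$ where $u=-1$. If either outer piece were nonempty, $m$ would be negative near the corresponding endpoint. Thus $m''>0$ almost everywhere on $(t_-,t_+)$, which contradicts $m'(t_-)=m'(t_+)$.

We conclude that $m=0$ on $E_4$. In particular, $v^{(t,\tau(t))}$ is a reply for every $t\in E_4$, and

$$u(t)=\Phi\bigl(t,u(\tau_1(t)),\dots,u(\tau_N(t))\bigr)\quad\text{a.e. on }E_4. \tag{21}$$

*Step 4. Propagation of jumps.* Define $\Phi$ at $t_1,t_2$ by its right limits. Consider the functions $E_4\to[-1,1]$ that have one-sided limits everywhere, with the supremum metric. By (17), the right-hand side of (21) defines a contraction of this complete space. It is also a contraction in the essential supremum metric, because the $\tau_i$ are bi-Lipschitz. Hence $u$ agrees almost everywhere on $E_4$ with the fixed point, and we use that representative.

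For $t\in\mathrm{int}\,E_4$, let $j(t)=u(t+)-u(t-)$. The $\tau_i$ are increasing, so taking one-sided limits in (21) gives

$$j(t)=\sum_{i=1}^Na_i(t)\,j(\tau_i(t))+e(t).$$

Here $a_i(t)$ is the average of $\partial_{\rho_i}\Phi(t+,\cdot)$ along a segment, and so obeys the bounds in (17). By (18), $e$ is positive at $t_1,t_2$ and zero elsewhere.

The negative part of $j$ satisfies $\sup j^-\le\frac34\sup j^-$. Therefore $j\ge0$, and

$$j_0:=\min\{j(t_1),j(t_2)\}>0,\qquad j(t)\ge\tfrac12\lambda\theta_i'(t)^2\,j(\tau_i(t))\quad\text{for every }i. \tag{22}$$

We prove by induction on $n$ that, for every $t\in I$, the component of $E_1$ containing $t$ has a point $t'$ with

$$|t'-t|\le(\beta/2)^{-n},\qquad j(t')\ge j_0(\beta/2)^{-n\alpha}. \tag{23}$$

For $n=0$, take $t_1$ or $t_2$. Assume (23) for $n$, and choose $i$ and $L$ for $t$ as in Lemma 3.2(iv). By (15), $\tau_i(t)\in I$, and $\tau_i(L)$ covers the component of $E_1$ containing $\tau_i(t)$. Let $t''$ be the point that (23) provides for $\tau_i(t)$, and take $t'\in L$ with $\tau_i(t')=t''$. Since $\tau_i'\ge\beta/2$ almost everywhere on $L$, we have $|t'-t|\le(\beta/2)^{-n-1}$. By (22) and Lemma 3.2(iii), $j(t')\ge(\beta/2)^{-\alpha}j(t'')$. This completes the induction.

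Assertion (a) follows with $c=j_0(\beta/2)^{-\alpha}$. For $t\in I$ and small $\delta$, the essential oscillation of $u$ on $(t-2\delta,t+2\delta)$ is therefore at least $c\delta^\alpha$. Differentiability of any representative at $t$ would make it $O(\delta)$. The dense jumps rule out continuity on a subinterval, and functions of bounded variation are differentiable almost everywhere. This proves (b).

*Step 5. The open set and partial calmness.* For $\kappa>0$, obtain $D^\kappa$ from $D^\circ$ by adding $\kappa v_1(z_1-z_2)$ to $\dot q$ and $\kappa\chi(z)$ to $g$. For these data,

$$\langle[Z_1,Z_2]\rangle=\kappa,\qquad h^\kappa(u,s)=h^\circ(u,s)+\tfrac\kappa2\bigl((s_1-s_2)^+\bigr)^2+\kappa\chi(s).$$

The function $h^\kappa(u,s)-h^\kappa(u,0)$ is affine in $u$. For $s\in\Sigma_1$, its value at $u=0$ is at least $\kappa$. Hence $D^\kappa$ satisfies (11).

Fix $\kappa$ small, and let $\mathcal O$ be a neighborhood of $D^\kappa$ on which (11) holds, Steps 1–4 apply, and the $Z_i$ remain linearly independent. By Proposition 2.1(iv), we may also require that $h(u,s)-h(u,0)$ differ from its counterpart for $D^\kappa$ by a function that is bounded by $\kappa/4$ and is $\kappa/4$-Lipschitz in $u\in L^1$. It follows that, for every control $u$,

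$$\Delta((1-\epsilon)u)\ge(1-\epsilon)\Delta(u)+\epsilon\kappa/2\qquad(0\le\epsilon\le1). \tag{24}$$

Suppose that (2) fails for every $\mu$. Then there are controls $(u_n,v_n)$ with

$$J_1(u_n,v_n)+n\delta_n<J^*,\qquad \delta_n:=J_2(u_n,v_n)-V(u_n).$$

Since $J_1$ is bounded, $\delta_n\to0$. Every weak limit of $(u_n,v_n)$ is therefore an optimal strategy, and its second component is $0$ by Step 1. As $v_n\ge0$, we get $\|v_n\|_1\to0$.

We have $V(u_n)=h(u_n,0)-\Delta(u_n)^-$. Thus (12) gives, for large $n$,

$$\delta_n\ge\|v_n\|_1+\Delta(u_n)^- .$$

By (24), the control $(1-2\delta_n/\kappa)u_n$ is feasible for (13). Since $J_1$ is Lipschitz in the $L^1$ norm of the controls,

$$J^*\le J_1\bigl((1-2\delta_n/\kappa)u_n,0\bigr)\le J_1(u_n,v_n)+C\delta_n$$

with $C$ independent of $n$. This is a contradiction for $n>C$, so the problem is partially calm.

*Step 6. Finitely many replies do not suffice.* Step 3 gave a continuum of replies. By (17) and (21), $|u|\le4/5$ on $I$, so the elements of $\mathcal N(u)$ vanish there. If (3) held without the closure, there would be finitely many $s^k\in\Sigma_1$ and $\nu_k\ge0$ with

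$$\zeta^f=\sum_k\nu_k(\zeta^{s^k}-\zeta^0)\quad\text{a.e. on }I.$$

Choose a smooth nonzero $\eta\ge0$ that is supported in $I$ and vanishes at all the points $s_0^k$. Integrate the identity against $\ddot\eta$. By (20), the left side is negative and the right side is nonnegative. This proves (c) and completes the proof. □

*Remark 3.3.* All vector fields, both costs, and the initial state may be perturbed independently, but the problem must keep the form (1). We make no claim about perturbations that are nonlinear in the controls. The dimension depends on $\alpha$ and $r$ and has not been optimized.

## 4. A polynomial problem that produces every control

The controls in Theorem 3.1 still have one-sided limits on $I$. Without the requirement of stability, polynomial data impose no restriction at all. The example below is zero-sum, so (2) holds with $\mu=1$. Auxiliary notation in this section is independent of section 3.

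**THEOREM 4.1.** *There are polynomial vector fields in* (1)*, with ten controls for the follower, and a polynomial $g$ with the following property. Let $f=-g$. For every measurable $u^*:[0,1]\to[-1,1]$ there is $a\in[0,1]$ such that the problem with $x_0=(a,0,\dots,0)$ has an optimal strategy, and every optimal strategy has $u=u^*$ almost everywhere.*

*Proof. Step 1. The problem.* The first state is constant and equal to $a$. Two of the follower's controls drive integrators whose terminal values are arbitrary numbers $\epsilon\in[0,1/2]$ and $b\in[0,1]$. The other eight drive complex states $w_1,\dots,w_4$, so that the real and imaginary parts of each $\dot w_k$ are arbitrary in $[-1,1]$.

For $\epsilon>0$, put $\omega=b/\epsilon$ and

$$(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(-\omega,\ -\omega^2,\ i\omega,\ ia/\epsilon),$$

$$e_k(t)=1+\epsilon^{-2}w_k(t),\qquad r_k(t)=e_k(t)-1-\gamma_k\int_0^te_k(s)\,ds .$$

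We have $\mathrm{Re}\,\gamma_k\le0$. Each $\epsilon^2\gamma_k$ is a polynomial in $(a,b,\epsilon)$ of modulus at most one. Define

$$R=\sum_k\int_0^1|r_k|^2dt+|e_2(1)-\epsilon|^2+(\mathrm{Im}\,e_3(1))^2,\qquad \Lambda=\mathrm{Re}\Bigl(\int_0^1ue_1\,dt-e_4(1)\Bigr),$$

$$J_2=\epsilon^9R+\epsilon^M\bigl((\mathrm{Re}\,e_1(1))^2-\Lambda^2\bigr).$$

Here $M>13$ is an integer that will be fixed independently of $u^*$ and $a$.

Add the following states: a clock, the primitives $W_k$ of $w_k$, the integrals of $u$ and $u\,\mathrm{Re}\,w_1$, and the integrals of all quadratic monomials in $t$ and the real and imaginary parts of $w_k,W_k$. The system is polynomial, has the form (1), and has bounded trajectories. Since

$$\epsilon^4r_k=\epsilon^2w_k-(\epsilon^2\gamma_k)(\epsilon^2t+W_k),$$

$J_2$ is a polynomial in the terminal state. It vanishes when $\epsilon=0$. Hence $V\le0$, and the leader's problem is to maximize $V$.

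*Step 2. The choice of $a$.* Put $\epsilon_n=e^{-\pi^2n^2}$ and $\ell_n=\int_0^1u^*(t)e^{-\pi nt}dt\in[-1,1]$. We choose $a$ so that

$$|\cos(a/\epsilon_n)-\ell_n|\le\tfrac12e^{-\pi n}\qquad\text{for all }n\ge1. \tag{25}$$

Any closed interval of length at least $7\epsilon_n$ contains a closed interval of length $\frac12\epsilon_ne^{-\pi n}$ on which the $n$th inequality holds. This length is at least $7\epsilon_{n+1}$. Starting from $[0,1]$, we obtain nested intervals whose common point satisfies (25).

*Step 3. $V(u^*)=0$.* Suppose that $J_2(u^*,v)<0$. Then $\epsilon>0$, and $|\Lambda|\le4\epsilon^{-2}$ gives $R\le16\epsilon^{M-13}$.

We have $r_k(0)=0$ and $|\dot r_k|\le C\epsilon^{-4}$ for an absolute constant $C$. Therefore $\|r_k\|_\infty^2\le2C\epsilon^{-4}R^{1/2}$. Also,

$$e_k(t)-e^{\gamma_kt}=r_k(t)+\gamma_k\int_0^te^{\gamma_k(t-s)}r_k(s)\,ds,$$

and this has modulus at most $(1+\epsilon^{-2})\|r_k\|_\infty$. Since $\epsilon\le1/2$, an absolute choice of $M$ ensures that

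$$\|e_k-e^{\gamma_k\cdot}\|_\infty\le\epsilon^{12},\qquad |e^{-\omega^2}-\epsilon|\le\epsilon^{12},\qquad |\sin\omega|\le\epsilon^{12}.$$

For some integer $n\ge0$ it follows that $|\omega-\pi n|\le2\epsilon^{12}$ and $|\epsilon-\epsilon_n|\le3\epsilon^{12}$. In particular,

$$n\ge1,\qquad e^{-\pi n}\ge\epsilon_n\ge\epsilon/2,\qquad |a/\epsilon-a/\epsilon_n|\le6\epsilon^{10}.$$

Together with (25), these estimates give

$$|\Lambda|\le\tfrac12e^{-\pi n}+7\epsilon^{10},\qquad \mathrm{Re}\,e_1(1)\ge e^{-\pi n}-\epsilon^{10}.$$

Since $8\epsilon^{10}\le\epsilon/4\le\frac12e^{-\pi n}$, we obtain $|\Lambda|\le\mathrm{Re}\,e_1(1)$. Thus $J_2\ge0$, a contradiction. Hence $V(u^*)=0$, and $u^*$ is optimal.

*Step 4. Uniqueness.* Suppose that $V(u)=0$. For each $n\ge1$, the follower can choose

$$\epsilon=\epsilon_n,\qquad b=\pi n\epsilon_n,\qquad w_k(t)=\epsilon^2(e^{\gamma_kt}-1).$$

This choice makes $R=0$, so $J_2\ge0$ means that

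$$\Bigl|\int_0^1u(t)e^{-\pi nt}dt-\cos(a/\epsilon_n)\Bigr|\le e^{-\pi n}.$$

By (25), the function $\psi(t)=(u-u^*)(1-t)$ satisfies $|\int_0^1\psi(t)e^{\pi nt}dt|\le2$ for every $n\ge1$.

We finish with the classical argument for bounded moments [11]. For $0<c<1$, expansion of the outer exponential gives

$$\Bigl|\int_0^1\bigl(1-\exp(-e^{\pi n(t-c)})\bigr)\psi(t)\,dt\Bigr|\le2\sum_{k\ge1}\frac{e^{-\pi nkc}}{k!}.$$

Letting $n\to\infty$ yields $\int_c^1\psi\,dt=0$ for every $c$. Hence $u=u^*$ almost everywhere. □

## References

[1] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004.

[2] A. A. Agrachev, G. Stefani, and P. Zezza, *Strong optimality for a bang-bang trajectory*, SIAM J. Control Optim., 41 (2002), pp. 991–1014.

[3] A. Araujo, *The once but not twice differentiability of the policy function*, Econometrica, 59 (1991), pp. 1383–1393.

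[4] F. Boarotto and M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 36 (2019), pp. 327–346.

[5] M. Boldrin and L. Montrucchio, *On the indeterminacy of capital accumulation paths*, J. Econom. Theory, 40 (1986), pp. 26–39.

[6] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter, *Geometric and computational hardness of bilevel programming*, arXiv:2407.12372.

[7] C. Bonatti and L. J. Díaz, *Persistent nonhyperbolic transitive diffeomorphisms*, Ann. of Math., 143 (1996), pp. 357–396.

[8] M. Boshernitzan, *Universal formulae and universal differential equations*, Ann. of Math., 124 (1986), pp. 273–291.

[9] I. Daubechies and J. C. Lagarias, *Two-scale difference equations I. Existence and global regularity of solutions*, SIAM J. Math. Anal., 22 (1991), pp. 1388–1410.

[10] I. Kupka, *The ubiquity of Fuller's phenomenon*, in Nonlinear Controllability and Optimal Control, Marcel Dekker, New York, 1990, pp. 313–350.

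[11] J. Mikusiński, *Remarks on the moment problem and a theorem of Picone*, Colloq. Math., 2 (1951), pp. 138–141.

[12] J. A. Mirrlees, *The theory of moral hazard and unobservable behaviour: Part I*, Rev. Econom. Stud., 66 (1999), pp. 3–21.

[13] H. J. Sussmann, *A weak regularity theorem for real analytic optimal control problems*, Rev. Mat. Iberoamericana, 2 (1986), pp. 307–317.

[14] J. J. Ye, *Necessary conditions for bilevel dynamic optimization problems*, SIAM J. Control Optim., 33 (1995), pp. 1208–1223.

[15] J. J. Ye, *Optimal strategies for bilevel dynamic problems*, SIAM J. Control Optim., 35 (1997), pp. 512–531.

[16] M. I. Zelikin, L. V. Lokutsievskiy, and R. Hildebrand, *Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side*, arXiv:1506.02320.
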